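# Poisson mean vector estimation from a single sequence of counts with unknown stationary common shocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a deterministic mean vector from one unreplicated sequence of Poisson counts that are correlated through common shocks. The shock rates are unknown and translation invariant, with summable covariances. The benchmark is the best rule based on a window of fixed radius. We show that a rule based on nonparametric maximum likelihood attains this benchmark asymptotically whenever the means have a bounded average fourth power. If also the means are at most $b\in[2,\infty]$ and their shock-free parts are bounded away from zero, the minimax regret has exact order
$$b_*\left\{\frac{\log(2+\log n/b_*)}{\log n}\right\}^2,\qquad b_*=b\wedge\log n,$$
and the rule attains it without knowing $b$. Its regret is polynomially small when the means are bounded and take a bounded number of values. Replicating $m$ positions, for $m$ up to a small power of $n$, changes the minimax order to the smaller of the above and $1/m$. Without translation invariance or replication, no estimator has uniformly vanishing regret.

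**MSC2020 subject classifications:** Primary 62C25; secondary 62C12, 62G05, 62M30.

**Keywords and phrases:** Compound decision problem, empirical Bayes, multivariate Poisson distribution, nonparametric maximum likelihood estimate, spatial dependence.

## 1. Introduction

This paper concerns the simultaneous estimation of the means $\theta_1,\dots,\theta_n$ of Poisson counts observed at consecutive positions. For independent counts the problem goes back to [17, 18] and is well understood. With bounded priors, the optimal empirical Bayes regret per coordinate is of order $n^{-1}(\log n/\log\log n)^2$. It is attained by the Robbins estimator [2, 16] and by $g$-modeling [7] with the nonparametric maximum likelihood estimator (NPMLE) of [9], restricted to a known interval. The restricted NPMLE also adapts to finitely supported priors [21]. For deterministic means, [15] studied the NPMLE rule along the lines of the Normal theory in [8].

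All of this work assumes independence, as does the evaluation of estimators by binomial thinning [2, 14]. The application in [15], mutation counts along a protein domain, gives reason to question that assumption. Remark 6.3 of [15] argues that correlation cannot be taken into account without replicated data, and Section 7 of that paper asks for an estimator that uses spatial correlation. The obstacle is classical: neighboring counts may be large together because their means are similar, or because one event contributed to both. These two explanations can give exactly the same distribution [1, 4].

We determine when replication is needed in the common-shock model, which is the standard multivariate Poisson model. If the shock rates are translation invariant and the covariances are summable, one sequence suffices. The means need only a fourth moment bound, and the shocks may have any shapes. We propose a $g$-modeling estimator and show that it has the minimax order of regret when the shock-free intensities are bounded away from zero. We also find the value of partial replication, and show that the concern of [15] is justified when the shock rates vary freely.

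The sliding-window benchmark comes from universal denoising with a known channel [19]; for an unknown channel it is in general unattainable [5]. The results closest in technique concern the unknown variance of independent Normal errors. That variance can be recovered from the growth of a Laplace transform [13]. Under bounded means its minimax squared error is of order $(\log\log n/\log n)^2$ [10], with a lower bound by moment matching; see also [20]. We use both ideas. For Poisson counts, nonnegativity of the means can replace boundedness, and this leads to a range of rates ending at $1/\log n$.

Section 2 introduces the model and its Bayes rule. Section 3 states the main results. Sections 4 and 5 give the lemmas for the upper and lower bounds. Concluding remarks are in Section 6, and proofs are in the Appendix.

## 2. Simultaneous estimation with dependent counts

Let $A$ range over the finite subsets of $\mathbb Z$ with $|A|\ge2$. For independent $Y_i\sim Poisson(\mu_i)$ and $Y_A\sim Poisson(\lambda_A)$, put
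$$X_i=Y_i+\sum_{A\ni i}Y_A,\qquad \theta_i=\mu_i+\sum_{A\ni i}\lambda_A. \tag{2.1}$$
Then $X_i\sim Poisson(\theta_i)$ and $\mathrm{Cov}(X_i,X_j)=\sum_{A\ni i,j}\lambda_A$ for $i\ne j$. Every infinitely divisible vector with Poisson marginals has this form [3]. Both $\mu$ and $\lambda$ are deterministic and unknown. Except in Theorem 3.4, the shocks are *stationary*: $\lambda_{A+1}=\lambda_A$.

Fix $k\ge1$, and let $W=\{-k,\dots,k\}$ and $w=2k+1$. We observe $X_{1-k},\dots,X_{n+k}$ and write $Z_i=(X_{i+j})_{j\in W}$. The benchmark and the regret are
$$R_k^*=\min_t\frac1n\sum_{i=1}^nE\{t(Z_i)-\theta_i\}^2,\qquad r_n(\widehat{\boldsymbol\theta})=\frac1n\sum_{i=1}^nE(\widehat\theta_i-\theta_i)^2-R_k^*. \tag{2.2}$$
This oracle exploits the local structure of both the means and the errors. Its risk is at most that of the separable oracle in [15].

For $A\subset W$ with $|A|\ge2$, let $\gamma_A$ be the total rate of the shocks whose intersection with $W$ is $A$. Put $\vartheta=(\theta_{i+j})_{j\in W}$ and $\nu_j=\vartheta_j-\sum_{A\ni j}\gamma_A$, so that $\nu_j\ge\mu_{i+j}$. Then $Z_i$ has the law $p(\cdot|\vartheta,\gamma)$ of
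$$\sum_jN_je_j+\sum_AN_A1_A,\qquad N_j\sim Poisson(\nu_j),\quad N_A\sim Poisson(\gamma_A),$$
where the terms are independent, $e_j$ is a unit vector and $1_A$ is an indicator vector.

Call $(G,\gamma)$ *admissible* if $\gamma\ge0$ and $G$ is a distribution of $\vartheta$ under which all $\nu_j\ge0$. The mixture $p_{G,\gamma}=\int p(\cdot|\vartheta,\gamma)\,dG$ has generating function
$$\sum_xp_{G,\gamma}(x)\prod_j(1-s_j)^{x_j}=\Phi_G(s)e^{P_\gamma(s)}, \tag{2.3}$$
where
$$\Phi_G(s)=\int e^{-\langle s,\vartheta\rangle}dG,\qquad P_\gamma(s)=\sum_{B\subset W,\,|B|\ge2}\Big(\sum_{A\supset B}\gamma_A\Big)\prod_{j\in B}(-s_j).$$
By Möbius inversion, the coefficients of $P_\gamma$ determine $\gamma$ linearly.

The Poisson identity $E\{Nf(N)\}=(EN)\,Ef(N+1)$, see [6], gives
$$x_0\,p(x|\vartheta,\gamma)=\nu_0\,p(x-e_0|\vartheta,\gamma)+\sum_{A\ni0}\gamma_A\,p(x-1_A|\vartheta,\gamma).$$
Hence the posterior mean of $\vartheta_0$ is $t(x;p_{G,\gamma},\gamma)$, where
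$$t(x;p,\gamma)=\frac{(x_0+1)p(x+e_0)}{p(x)}+\sum_{A\ni0}\gamma_A\left\{1-\frac{p(x+e_0-1_A)}{p(x)}\right\}. \tag{2.4}$$
We set $t=0$ when $p(x)=0$. Let $G_n$ be the empirical distribution of the $n$ windows of means, and let $p=p_{G_n,\gamma}$. The minimizer in (2.2) is then $t^*=t(\cdot;p,\gamma)$.

The first term of (2.4) is the Robbins formula. The second requires $\gamma$, so the observed frequencies can no longer simply be plugged in.

## 3. Main results

Fix $L\ge2$. Let $\mathcal C(L)$ consist of all $(\mu,\lambda)$ with stationary shocks and
$$\sum_{A\ni0}|A|\lambda_A\le L,\qquad \frac1{n+2k}\sum_{i=1-k}^{n+k}\theta_i^4\le L. \tag{3.1}$$
The first sum is the sum of the autocovariances of the shock process. For $b\in[2,\infty]$, let $\mathcal C(L,b)$ be the subclass in which $\mu_i\ge1/L$ and $\theta_i\le b$ for all $i$.

We estimate $G_n$ and $\gamma$ jointly by composite likelihood [11]. Let $(\widehat G,\widehat\gamma)$ be any admissible pair with
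$$\prod_{i=1}^np_{\widehat G,\widehat\gamma}(Z_i)\ge n^{-2}\sup_{G,\gamma}\prod_{i=1}^np_{G,\gamma}(Z_i), \tag{3.2}$$
where the supremum is over all admissible pairs. The proposed estimator is
$$\widehat\theta_i=t(Z_i;p_{\widehat G,\widehat\gamma},\widehat\gamma)\wedge(2X_i+\log n). \tag{3.3}$$
It uses neither $L$ nor $b$.

**Notations.**

1. We put $b_*=b\wedge\log n$, $K_n=\log n/\log(2+\log n/b_*)$ and $\psi_n(b)=b_*/K_n^2$.
2. Unless stated otherwise, positive constants $c,C$, the constants in $\asymp$, and the meaning of "large $n$" depend only on $k$ and $L$. In particular, $b$ may vary with $n$.
3. The empirical distribution of $Z_1,\dots,Z_n$ is $\widehat p$, and $\epsilon=n^{-1/(16(w+1))}$.

**Theorem 3.1.** *For large $n$, the estimator (3.3) has the following properties.*

1. *On $\mathcal C(L)$, $r_n(\widehat{\boldsymbol\theta})\le C(\log n)^{-1/3}$.*
2. *On $\mathcal C(L,b)$, $r_n(\widehat{\boldsymbol\theta})\le C\psi_n(b)$, for every $b\in[2,\infty]$.*
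3. *If $(\mu,\lambda)\in\mathcal C(L)$ and the means take at most $d$ distinct values, all in $[0,L]$, then $r_n(\widehat{\boldsymbol\theta})\le Cn^{-c}$. Here $c$ and $C$ also depend on $d$.*

**Theorem 3.2.** *For large $n$ and every $b\in[2,\infty]$,*
$$\inf_{\widetilde{\boldsymbol\theta}}\sup_{\mathcal C(L,b)}r_n(\widetilde{\boldsymbol\theta})\asymp\psi_n(b),$$
*where the infimum is over all estimators based on the whole observed sequence. The lower bound holds even if only adjacent pairs receive shocks.*

*Proof.* See Appendix. □

**Remark 3.1.** The rate is $(\log\log n/\log n)^2$ for fixed $b$, and $1/\log n$ for $b\ge\log n$. In the Normal model, moment conditions do not even identify the dependence. Let the means be a Gaussian moving average with variance $2\delta$ and lag-one covariance $\delta$, and add independent $N(0,1)$ errors. For $\delta\le1/2$, the same law arises from independent $N(0,2\delta)$ means and standard Normal errors with lag-one covariance $\delta$.

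Letting the window grow gives the full Bayes risk under a bounded stationary prior.

**Corollary 3.1.** *There is a fixed sequence $k_n\to\infty$ with the following property. Let $\mu$ be any bounded stationary random sequence. Suppose (2.1) holds given $\mu$, with fixed stationary rates satisfying $\sum_{A\ni0}|A|\lambda_A<\infty$. Then (3.3) with $k=k_n$ satisfies*
$$\frac1n\sum_{i=1}^nE(\widehat\theta_i-\theta_i)^2\to E\{\theta_0-E(\theta_0|X_j,\,j\in\mathbb Z)\}^2.$$

The last two theorems describe the role of replication.

**Theorem 3.3.** *Suppose that an independent copy $X'$ of $X$ is also observed at positions $1-k,\dots,m+k$. Restrict $\mathcal C(L,b)$ by requiring that the average of $\theta_i^4$ over these positions be at most $L$. There is $c>0$ such that, for large $n$ and $1\le m\le n^c$, the minimax regret is of order $\psi_n(b)\wedge m^{-1}$.*

**Theorem 3.4.** *Suppose there is no replicate, $1\le\theta_i\le2$, and only adjacent pairs receive shocks, with rates in $[0,\delta]$ that may depend on the position. There are absolute constants $c,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $n,k\ge1$, every estimator has worst-case regret at least $c\delta^2$.*

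*Proof.* See Appendix. □

**Remark 3.2.** By Theorem 3.3 with $b=\infty$, about $\log n$ replicated positions are worth as much, for learning the dependence in the worst case, as $n$ unreplicated ones.

The idea behind Theorem 3.1 is the following. If two admissible pairs give the same window distribution, then (2.3) gives $\Phi_{G'}/\Phi_G=e^{P_\gamma-P_{\gamma'}}$. Since means are nonnegative, the logarithm of the left side grows at most linearly on the positive orthant. The polynomial on the right has no terms of degree below two, so it must vanish. The next section makes this argument quantitative.

## 4. Proof of Theorem 3.1

Throughout this section, $(\mu,\lambda)\in\mathcal C(L)$ and $n$ is large.

### 4.1. Consistency of the fitted window distribution

**Lemma 4.1.** *For real $c_i$ and functions $f_i$ with values in $[0,1]$,*
$$\mathrm{Var}\Big(\sum_ic_if_i(Z_i)\Big)\le C\sum_ic_i^2. \tag{4.1}$$
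*The same holds for functions of $(Z_i,Z_i')$, where $Z_i'$ is the window of an independent copy. Moreover, $\sum_xp(x)^{w/(w+1)}\le C$ and*
$$E\|\widehat p-p\|_1+E\|p_{\widehat G,\widehat\gamma}-p\|_1\le C\epsilon^2.$$

*Proof.* See Appendix. □

### 4.2. Separating the shocks from the means

The next lemma is the central step. It assumes nothing about the support or moments of $G'$ beyond admissibility.

**Lemma 4.2.** *Let $\theta_i\le b$ for all $i$, where $b\in[2,\infty]$. If $(G',\gamma')$ is admissible and $\|p_{G',\gamma'}-p\|_1\le\epsilon$, then*
$$\|\gamma'-\gamma\|\le C\psi_n(b)^{1/2}.$$
*If the means take at most $d$ values, all in $[0,L]$, then also $\|\gamma'-\gamma\|\le C\epsilon^{1/(2d)}$, where $C$ depends on $d$ as well.*

*Proof.* See Appendix. □

### 4.3. Regret of a plug-in rule

**Lemma 4.3.** *Let $\widetilde p$ be a data-dependent distribution with $E\|\widetilde p-p\|_1\le C\epsilon^2$. Let $\widetilde\gamma$ be bounded by $C$ on the event $\Omega=\{\|\widetilde p-p\|_1\le\epsilon\}$. Put $\widetilde t=t(\cdot;\widetilde p,\widetilde\gamma)$, and let $\widetilde\theta_i$ be the point of $[0,2X_i+\log n]$ nearest to $\widetilde t(Z_i)$. Define*
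$$\mathcal R=\{x:p(x)\ge\epsilon^{1/4}\},\qquad D_j=\sum_{x\in\mathcal R}p(x)|\widetilde t(x)-t^*(x)|^j.$$
*Then $r_n(\widetilde{\boldsymbol\theta})\le2E(D_2I_\Omega)+Cn^{-c}$. On $\Omega$ we have $D_1\le C\|\widetilde\gamma-\gamma\|+Cn^{-c}$. If all $\mu_i\ge1/L$, then also $D_2\le C\|\widetilde\gamma-\gamma\|^2+Cn^{-c}$ on $\Omega$.*

*Proof.* See Appendix. □

## 5. Proof of the lower bounds

### 5.1. Reduction to two priors

An estimator that uses the whole sequence may beat the window oracle. We therefore choose priors under which this gain is negligible.

Let $\omega_i=(\xi_i,\xi_i',\lambda_i)$ be i.i.d. with law $\Pi$. Put $\theta_i=\xi_i+\xi'_{i-1}$. Give the pair $\{i,i+1\}$ the shock rate $\lambda_i$, and give all other sets rate zero. We can write $X_i=U_i+V_{i-1}$, where the pairs $(U_i,V_i)$ are independent and
$$E\{(1-s)^{U_i}(1-s')^{V_i}|\omega_i\}=\exp(-\xi_is-\xi_i's'+\lambda_iss'). \tag{5.1}$$
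A replicate is represented in the same way by $(U_i',V_i')$.

Let $\omega^\circ=(1/2,1/2,0)$ and fix a constant $C_0$. Call $\Pi$ *$\delta$-regular* if
$$0\le\lambda\le\delta,\qquad(\xi\wedge\xi')-\lambda\ge1/4,\qquad E\|\omega-\omega^\circ\|^5\le C_0\delta^{5/2}.$$
Let $\mathcal E$ be the event that the averages of $\theta_i^4$ over the observed positions, and over the replicated ones if any, are at most $2$. Put $m'=m+k+1$ if there is a replicate, and $m'=0$ otherwise.

**Lemma 5.1.** *Let $\Pi_0,\Pi_1$ be $\delta$-regular with the same $E\xi$ and $E\xi'$. Let $\Delta$ be the difference between their values of $\mathrm{Cov}(\xi,\xi')$. The following hold for $\delta\le\delta_0$, where $\delta_0$ and $C$ depend only on $C_0$.*

1. *If the two laws of the data have total variation distance at most $1/50$, then every estimator satisfies*
$$\sum_{h=0}^1E_{\Pi_h}\{r_n(\widetilde{\boldsymbol\theta})I_{\mathcal E}\}\ge\frac{\Delta^2}{200}-C\Big(\delta^{5/2}+\frac{\delta m'}n\Big).$$
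2. *The two laws of $(U_i,V_i,U_i',V_i')$ have squared Hellinger distance at most $C\delta^2$.*

*Proof.* See Appendix. □

### 5.2. A Normal perturbation with restricted support

**Lemma 5.2.** *Let $K=\lceil16K_n\rceil$, $D=b_*/16$ and $0<\delta\le\sqrt{b_*}/(2000K)$. For large $n$, there are distributions $\mathcal A,\mathcal B$ on $[-1/10,D+1/10]$ with absolute fifth moments $O(\delta^{5/2})$, such that $\mathrm{Var}(\mathcal A)=\mathrm{Var}(\mathcal B)+\delta$ and*
$$|\Phi_{\mathcal A}(z)-\Phi_{\mathcal B}(z)e^{\delta z^2/2}|\le2n^{-8}\qquad(z\in\mathbb C,\ |z|\le6).$$

*Proof.* See Appendix. □

## 6. Concluding remarks

Under (3.1), spatial correlation due to stationary common shocks can be learned and used without replication. Here $g$-modeling has a role beyond stabilizing the Robbins estimator. The requirement that the fitted prior be a probability distribution on nonnegative means is what identifies the correction term in (2.4).

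The worst-case rates are slow, and Theorem 3.3 shows that a small replicated experiment improves them greatly. We do not claim that the exponents in parts 1 and 3 of Theorem 3.1 are sharp. We have not studied the dependence of the constants on $k$, the computation of (3.2), or finite-sample performance. Shock rates that scale with the local means are not covered by the upper bounds and remain open.

## Appendix A: Proofs

By (3.1) and Jensen's inequality, $\sum_xp(x)\{\|x\|^4+t^*(x)^4\}\le C$. In particular,
$$\|x\|+t^*(x)\le C\epsilon^{-1/16}\qquad(x\in\mathcal R). \tag{A.1}$$

### A.1. Proof of Theorem 3.1 and Corollary 3.1

By Lemmas 4.1 and 4.2, Lemma 4.3 applies to $\widetilde p=p_{\widehat G,\widehat\gamma}$ and $\widetilde\gamma=\widehat\gamma$. Part 2 follows because $\psi_n(b)\ge(\log n)^{-2}$.

For the other parts, let $T\le C\epsilon^{-1/16}$ be an integer bounding $x_0$ on $\mathcal R$. On $\Omega$ we have $p\le2\widetilde p$ on $\mathcal R$. Under the fitted model, $\widetilde t$ is the posterior mean of $\vartheta_0$, and the central count is Poisson with mean $\vartheta_0$. Jensen's inequality and the Poisson identity give
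$$\sum_{\mathcal R}p\,\widetilde t^{\,4}\le2\sum_{x:\,x_0\le T+4}x_0(x_0-1)(x_0-2)(x_0-3)\widetilde p(x)\le C+2(T+4)^4\epsilon\le C.$$
Thus $D_4\le C$, and Hölder's inequality gives $D_2\le CD_1^{2/3}$. Parts 1 and 3 now follow from Lemma 4.2, with $b=\infty$ for part 1.

For the corollary, choose an increasing sequence $n_j$ such that the bound in part 1 with $k=L=j$ applies and is at most $1/j$ for $n\ge n_j$. Put $k_n=j$ for $n_j\le n<n_{j+1}$. Conditionally on $\mu$, the regret then tends to zero uniformly. By stationarity, $ER_k^*\le E\{\theta_0-E(\theta_0|Z_0)\}^2$. This decreases to the stated limit by martingale convergence, and no estimator has risk below that limit. □

### A.2. Proof of Lemma 4.1

If $|i-j|>2k$, deleting the shocks that meet both windows makes $Z_i$ and $Z_j$ independent. So $|\mathrm{Cov}(f_i(Z_i),f_j(Z_j))|$ is at most three times the total rate of those shocks. A shock on $A$ meets at most $w|A|$ windows. The absolute row sums of the covariance matrix are therefore at most $2w+3w^2L$, which proves (4.1). For two copies, delete these shocks in both.

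Put $a=1/(w+1)$. By Hölder's inequality,
$$\sum p^{1-a}\le\Big\{\sum p(x)(1+\|x\|)^4\Big\}^{1-a}\Big\{\sum(1+\|x\|)^{-4w}\Big\}^a\le C.$$
We have $E\widehat p=p$ and $\mathrm{Var}\,\widehat p(x)\le C/n$. Using $\log y\le y-1$ and $\widehat p\le1$, at each $x$ we obtain
$$E\{\widehat p\log(\widehat p/p)\}\le\min\{C/(np),\ p\log(1/p)\}\le Cn^{-a/4}p^{1-a}.$$
For the last step, treat $p\le n^{-1/2}$ and $p>n^{-1/2}$ separately. Hence $E\,\mathrm{KL}(\widehat p\|p)\le C\epsilon^4$.

As in the minimum-distance argument of [7], (3.2) gives
$$\mathrm{KL}(\widehat p\|p_{\widehat G,\widehat\gamma})\le\mathrm{KL}(\widehat p\|p)+2n^{-1}\log n.$$
Pinsker's inequality and the triangle inequality complete the proof. □

### A.3. Proof of Lemma 4.2

By Jensen's inequality $p(0)\ge c$, so $p_{G',\gamma'}(0)\ge c/2$. This probability is at most $\exp(-\sum\gamma'_A)$. Thus $\gamma'$ is bounded, and (2.3) gives $\Phi_{G'}(1_W)\ge1/C$. The same bounds hold for $(G_n,\gamma)$. By (2.3) again,
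$$|\Phi_{G'}(s)-\Phi_{G_n}(s)e^{P_\gamma(s)-P_{\gamma'}(s)}|\le C\epsilon\qquad\text{if all }|s_j-1|\le1. \tag{A.2}$$

Fix $B\subset W$ with $|B|\ge2$. Let $M(z)$, $M_1(z)$ and $Q(z)$ be the values of $\Phi_{G_n}$, $\Phi_{G'}$ and $P_\gamma-P_{\gamma'}$ at $s=z1_B$. Put $H=Me^Q$ and $F=M_1-H$. Jensen's inequality gives a constant $C_1\ge1$ with
$$e^{-C_1z}\le M(z),\ M_1(z)\le1\qquad(z\ge1). \tag{A.3}$$

Write $\|Q\|_R=\max_{|z|\le R}|Q(z)|$. By equivalence of norms on polynomials of degree at most $w$, there is $C_w$ such that
$$\|Q\|_R\le C_w\max_{[R/4,R/2]}|Q|\qquad(R>0).$$
Fix $\Gamma>C_w(C_1+1)$ so large that $\|Q\|_4<4\Gamma$, and put $\Lambda=2(\Gamma+C_1+1)$. Let $R_n=c_2K_n/\sqrt{b_*}$, where $c_2\le1$ is chosen below. Note that $R_n\to\infty$ uniformly in $b$. We claim that
$$\|Q\|_{R_n}<\Gamma R_n. \tag{A.4}$$
If not, then $\|Q\|_R=\Gamma R$ for some $R\in(4,R_n]$. Put $S=R\sqrt{b_*}$ and $\rho=R/\sqrt{b_*}$, so that $S\le c_2K_n$ and $\rho\le R-1$.

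**Step 1.** We show that
$$|F(1+\tau)|\le e^{-\Lambda S}\qquad(\mathrm{Re}\,\tau\ge0,\ |\tau|\le\rho/2). \tag{A.5}$$
If $b>\log n$, then $\rho\le1$, and (A.5) follows from (A.2) when $c_2$ is small.

Otherwise $b=b_*$. Let $a_j$ and $h_j$ be the Taylor coefficients of $M_1$ and $H$ at $1$. For $|\tau|\le\rho$ we have $|H(1+\tau)|\le e^{wb\rho+\Gamma R}\le e^{(w+\Gamma)S}$. Cauchy's estimates and (A.2) give
$$|h_j|\le e^{(w+\Gamma)S}\rho^{-j},\qquad|a_j-h_j|\le C\epsilon.$$
For $\mathrm{Re}\,u\ge0$ we have $|e^{-u}-\sum_{j<J}(-u)^j/j!|\le|u|^J/J!$. Since $G'$ is a positive measure on nonnegative vectors, it follows that
$$\Big|M_1(1+\tau)-\sum_{j<J}a_j\tau^j\Big|\le|a_J||\tau|^J\qquad(\mathrm{Re}\,\tau\ge0).$$
In the region of (A.5), therefore,
$$|F(1+\tau)|\le3\cdot2^{-J}e^{(w+\Gamma)S}+C\epsilon(2+\rho)^{2J}.$$
Take $J=\lceil C_2S\rceil$, with $C_2\ge1$ so large that the first term is at most $e^{-\Lambda S}/2$. Since $\rho\le\log n/b_*$, the definition of $K_n$ gives $(2+\rho)^{2J}\le n^{4C_2c_2}$. Also $e^{\Lambda S}\le n^{\Lambda c_2}$. A small enough $c_2$ now proves (A.5).

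**Step 2.** On the half-annulus $\{\mathrm{Re}\,\tau\ge0,\ \rho/2\le|\tau|\le R-1\}$ we have $|F(1+\tau)|\le2e^{\Gamma R}$. The harmonic function
$$u(\tau)=\frac\rho2\,\mathrm{Re}\Big\{\frac1\tau-\frac\tau{(R-1)^2}\Big\}$$
is at most $1$ on the inner arc and vanishes on the rest of the boundary. The maximum principle and (A.5) give
$$\log|F(1+\tau)|\le\log2+\Gamma R-\Lambda Su(\tau).$$
For real $\tau\in[\rho/2,(R-1)/2]$ we have $Su(\tau)\ge3R/4$. Together with (A.5), this shows that $|F(z)|\le e^{-C_1R}$ for $1\le z\le R/2$.

**Step 3.** On that interval, (A.3) now gives $M_1/2\le Me^Q\le3M_1/2$, and hence $|Q|\le(C_1+1)R$. So $\|Q\|_R<\Gamma R$, a contradiction. This proves (A.4).

The coefficient of $z^{|B|}$ in $Q$ is $\pm\sum_{A\supset B}(\gamma_A-\gamma'_A)$. By (A.4), its modulus is at most $\Gamma/R_n\le C\psi_n(b)^{1/2}$. Möbius inversion proves the first assertion.

For the second assertion we use a polynomial that vanishes on the support, as in [12]. Let $v_1,\dots,v_d$ list the values of the means, with repetitions allowed. Put $\pi(y)=\prod_l(y-v_l)^2$ and fix $j\in W$. The integral $\int\pi(\vartheta_j)e^{-\vartheta_j}dG'$ is a bounded linear combination of probabilities of the $j$th count. It vanishes under $G_n$, so it is at most $C\epsilon$. Hence
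$$0\le\pi(-\partial_j)\Phi_{G'}(s)\le C\epsilon\qquad(s\in[1,3/2]^W).$$

The polynomial $q_j=\partial_j(P_\gamma-P_{\gamma'})$ does not depend on $s_j$. Apply $\pi(-\partial_j)$ to the difference in (A.2). Cauchy's estimates and the bounded support of $G_n$ give
$$\int\pi(\vartheta_j-q_j(s))\,dG_n\le C\epsilon\qquad(s\in[1,3/2]^W).$$
So $q_j(s)$ lies within $C\epsilon^{1/(2d)}$ of the finite set $\{v_l-v_{l'}\}$. The cube is connected, so the oscillation of $q_j$ on it is at most $C\epsilon^{1/(2d)}$. The same bound holds for the nonconstant coefficients of $q_j$. As $j$ varies, these give all the coefficients of $P_\gamma-P_{\gamma'}$. □

### A.4. Proof of Lemma 4.3

Lemma 4.1 gives $p(\mathcal R^c)\le C\epsilon^{1/(4(w+1))}$. By the Cauchy–Schwarz inequality, the windows outside $\mathcal R$ contribute at most $C(\log n)^2p(\mathcal R^c)^{1/2}\le Cn^{-c}$ to the risk.

Let $\bar t$ be the truncated rule. The windows in $\mathcal R$ contribute to the regret the expectation of
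$$\sum_{x\in\mathcal R}\big\{\widehat p\,(\bar t-t^*)^2+2(\bar t-t^*)\,\Xi\big\}(x),\qquad\Xi(x)=\frac1n\sum_iI(Z_i=x)\{t^*(x)-\theta_i\}.$$
Here $E\Xi(x)=0$ and $|\mathcal R|\le\epsilon^{-1/4}$. By (A.1), $|\bar t-t^*|\le C\epsilon^{-1/16}$ on $\mathcal R$. So by (4.1), replacing $\widehat p$ by $p$ and dropping $\Xi$ costs at most $C\epsilon^{-3/8}n^{-1/2}$. Since $P(\Omega^c)\le C\epsilon$, restricting to $\Omega$ costs at most $C\epsilon^{7/8}$.

Next, $|\bar t-t^*|\le|\widetilde t-t^*|+(t^*-2x_0-\log n)_+$. Jensen's inequality and the bound $P(X_i<\theta_i/2)\le e^{-\theta_i/8}$ give
$$\sum_xp(x)(t^*(x)-2x_0-\log n)_+^2\le\sup_{\theta>\log n}\theta^2e^{-\theta/8}\le Cn^{-c}.$$
This proves the regret bound.

On $\Omega$ and for $x\in\mathcal R$, (2.4) and (A.1) give
$$\widetilde t(x)-t^*(x)=\sum_{A\ni0}(\widetilde\gamma_A-\gamma_A)\{1-r_A(x)\}+O(\epsilon^{1/4}),\qquad r_A(x)=\frac{p(x+e_0-1_A)}{p(x)}.$$
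The bound on $D_1$ follows from $\sum_{\mathcal R}pr_A\le1$. If all $\mu_i\ge1/L$, the Poisson identity shows that $r_A$ is the posterior mean of $\prod_{j\in A\setminus\{0\}}N_j/\nu_j$. Therefore $\sum pr_A^2\le(1+L)^w$, which gives the bound on $D_2$. □

### A.5. Proof of Lemma 5.1

**Step 1: derivatives.** Let $\kappa_\omega$ be the law in (5.1), and let $q=\int\kappa_\omega\,d\Pi$. For $|\phi|\le2$, put $f(\omega)=\sum\kappa_\omega\phi$. By (5.1), differentiating $f$ in $\xi$, $\xi'$ or $\lambda$ replaces $\phi$ by its forward difference in the first, the second or both arguments. So all derivatives of $f$ up to order four are bounded by $C$.

At $\omega^\circ$, these derivatives are also bounded by $C\sum\kappa_{\omega^\circ}(u,v)(1+u+v)^8|\phi(u,v)|$. With probability at least $1/2$ we have $\xi,\xi'\le1$, so $q(u,v)\ge c\,4^{-u-v}/(u!v!)$. By the Cauchy–Schwarz inequality, the derivatives at $\omega^\circ$ are at most $C\|\phi\|_{L^2(q)}$. Both bounds hold in the same way for functions of two conditionally independent pairs.

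For part 2, let $q_0,q_1$ be the two laws in question. Put $\phi=(q_0-q_1)/(q_0+q_1)$ and $T=\sum(q_0-q_1)\phi=\sum(q_0+q_1)\phi^2$. Expand $f$ to third order at $\omega^\circ$. The constant term and the terms linear in $\xi,\xi'$ cancel between the priors, so $T\le C(\delta\sqrt T+\delta^2)$. Thus $T\le C\delta^2$, and $T$ dominates the squared Hellinger distance.

**Step 2: the Bayes rule is nearly local.** Work under either prior. Fix $i>m'$ and a function $g$ of the data with $|g|\le2$. Let $\|g\|$ denote its $L^2$ norm. Take $\phi=E(g|U_i,V_i)$, so that $f(\omega_i)=E(g|\omega_i)$. By Step 1, Taylor expansions of $f$ to third order and of $\partial_jf$ to second order give
$$\mathrm{Cov}(\xi_i,g)=\mathrm{Var}(\xi)\,\partial_1f(\omega^\circ)+\mathrm{Cov}(\xi,\xi')\,\partial_2f(\omega^\circ)+O(\delta^{3/2}\|g\|+\delta^{5/2}),$$
$$\partial_jf(\omega^\circ)=E\,\partial_jf(\omega_i)+O(\delta^{1/2}\|g\|+\delta^{3/2}),\qquad j=1,2.$$
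The two expected derivatives equal $E\{g(X+e_l)-g(X)\}$ for $l=i$ and $l=i+1$, respectively. Since $\mu_l\ge1/2$, we have $\|Y_l/\mu_l-X_l\|=O(\delta^{1/2})$. The Poisson identity then gives
$$E\{g(X+e_l)-g(X)\}=E\{g\cdot(Y_l/\mu_l-1)\}=E\{g\cdot(X_l-1)\}+O(\delta^{1/2}\|g\|).$$
Treating $\xi'_{i-1}$ in the same way, we obtain
$$\mathrm{Cov}(\theta_i,g)=E(g\ell)+O(\delta^{3/2}\|g\|+\delta^{5/2}),\qquad\ell=\sum_{|l-i|\le1}\mathrm{Cov}(\theta_i,\theta_l)(X_l-1). \tag{A.6}$$

Let $\bar\theta=E\theta_i$, which is common to the two priors. We have $E(X_j-1)(X_l-1)=I(j=l)+O(\delta^{1/2})$. So the window rule $\bar\theta+\ell$ has Bayes risk $\mathrm{Var}(\theta_i)-\|\ell\|^2+O(\delta^{5/2})$. This risk is $O(\delta)$ and is at least $ER_k^*$. By (A.6) and $\|\ell\|=O(\delta)$,
$$E(\bar\theta+g-\theta_i)^2-ER_k^*\ge\tfrac12\|g-\ell\|^2-C\delta^{5/2}. \tag{A.7}$$

**Step 3: comparison.** Let $\bar\theta+g$ be the projection of $\widetilde\theta_i$ on $[0,2]$. Then
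$$(\widetilde\theta_i-\theta_i)^2I_{\mathcal E}\ge(\bar\theta+g-\theta_i)^2-4I_{\mathcal E^c}-4|\theta_i-1|^5.$$
On $\mathcal E^c$, one of the corresponding averages of $|\theta_l-1|^5$ exceeds $(2^{1/4}-1)^5$. Hence $P(\mathcal E^c)=O(\delta^{5/2})$, and the last two terms have expectation $O(\delta^{5/2})$.

For small $\delta$, the event $\{X_{i-1}=0,\ X_i=X_{i+1}=1\}$ has probability at least $1/25$, because $e^{-3}>1/25$. The minimum of the two data laws therefore gives it mass at least $1/50$. On this event the two versions of $\ell$ differ by $|\Delta|$. So the terms $\frac12\|g-\ell\|^2$ for the two priors sum to at least $\Delta^2/200$.

Each of the first $m'$ positions contributes at least $-C\delta$. Averaging (A.7) over $i$, and using $\Delta=O(\delta)$, proves part 1. □

### A.6. Proof of Lemma 5.2

We have $K\ge14b_*$, so $D\le K\le\delta^{-2}$. Also $\delta\to0$ uniformly in $b$. Let $\mathcal U$ be uniform on $[0,D]$, and put
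$$\eta=e^{-1/(800\delta)},\qquad\mathcal B=(1-\eta)\,\mathrm{Dirac}(0)+\eta\,\mathcal U,\qquad\mathcal A_0=\mathcal B*N(0,\delta).$$
Let $\varrho$ be the restriction of $\mathcal A_0$ to the complement of $[-1/10,D+1/10]$. Let $\mathsf P_j$ be the Legendre polynomials on $[0,D]$, normalized by $\mathsf P_j(D)=1$. The signed measure $\sigma$ defined by
$$\frac{d\sigma}{d\,\mathcal U}=\sum_{j<K}(2j+1)\Big(\int\mathsf P_j\,d\varrho\Big)\mathsf P_j$$
has the same moments as $\varrho$ of all orders below $K$.

At distance $y$ from $[0,D]$, Laplace's integral formula gives
$$|\mathsf P_j|\le\exp\{j\,\mathrm{arccosh}(1+2y/D)\}\le e^{2j\sqrt{y/D}}.$$
For $y\ge1/10$ we have $2K\sqrt{y/D}\le\sqrt y/(250\delta)\le y^2/(4\delta)$. With $\zeta\sim N(0,\delta)$, it follows that
$$|d\sigma/d\,\mathcal U|\le K^2E\{e^{\zeta^2/(4\delta)}I(|\zeta|>1/10)\}\le3K^2\eta^2\le\eta/3.$$
For small $\delta$ we also have $\mathcal A_0\ge\eta\,\mathcal U/3$. So $\mathcal A=\mathcal A_0-\varrho+\sigma$ is a probability distribution with the required support and variance. The fifth moments are $O(\delta^{5/2}+\eta D^5)=O(\delta^{5/2})$.

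The entire function $\Phi_{\mathcal A}-\Phi_{\mathcal A_0}$ vanishes to order at least $K$ at zero. On $|z|=K/b_*$ its modulus is at most $2e^{K/4}$. By the Schwarz lemma, its modulus on $|z|\le6$ is at most $2(8b_*/K)^K$. With $y=\log n/b_*\ge1$,
$$\frac K{8b_*}\ge\frac{2y}{\log(2+y)}\ge\sqrt{2+y}.$$
Hence $(8b_*/K)^K\le n^{-8}$. □

### A.7. Proof of Theorem 3.2

The upper bound is part 2 of Theorem 3.1. For the lower bound, take independent $\alpha,\alpha',\alpha''\sim\mathcal A$ and $\beta,\beta',\beta''\sim\mathcal B$ from Lemma 5.2. Define
$$\Pi_0:\ \omega=(\tfrac12+\alpha+\beta',\ \tfrac12+\alpha+\beta'',\ 0),\qquad\Pi_1:\ \omega=(\tfrac12+\beta+\alpha',\ \tfrac12+\beta+\alpha'',\ \delta).$$
Both priors are $\delta$-regular with an absolute constant $C_0$. They have the same $E\xi$ and $E\xi'$, and $\Delta=\delta$. The shocks are stationary, $\mu_i\ge1/2$ and $\theta_i\le7/5+b_*/4\le b$. On $\mathcal E$, the parameters therefore lie in $\mathcal C(L,b)$.

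Apart from the common factor $e^{-(s+s')/2}$, the two generating functions of $(U_i,V_i)$ are
$$\Phi_{\mathcal A}(s+s')\Phi_{\mathcal B}(s)\Phi_{\mathcal B}(s')\quad\text{and}\quad e^{\delta ss'}\Phi_{\mathcal B}(s+s')\Phi_{\mathcal A}(s)\Phi_{\mathcal A}(s').$$
They coincide if $\Phi_{\mathcal A}(z)$ is replaced by $\Phi_{\mathcal B}(z)e^{\delta z^2/2}$. For $|1-s|,|1-s'|\le2$, each factor is at most $Ce^{6D}\le Cn^{3/8}$, so the two functions differ by $O(n^{-7})$.

By Cauchy's estimates, the two laws of $(U_i,V_i)$ have total variation distance $O(n^{-7})$. The laws of the data thus have distance $O(n^{-6})$. Take $\delta=\sqrt{b_*}/(2000K)$. By Lemma 5.1, some parameter in $\mathcal C(L,b)$ has regret at least $c\delta^2\asymp\psi_n(b)$. □

### A.8. Proof of Theorem 3.3

For the lower bound, use the priors of A.7 with
$$\delta=\frac{\sqrt{b_*}}{2000K}\wedge\frac{c'}{\sqrt{m+2k+1}}.$$
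Only $m+2k+1$ pairs are replicated. By part 2 of Lemma 5.1 and subadditivity of the squared Hellinger distance, the data laws have total variation distance at most $1/50$ when $c'$ is small. For $m\le\sqrt n$ we have $m'/n=o(\delta)$. Part 1 of Lemma 5.1 now gives the lower bound.

For the upper bound, it suffices by Theorem 3.1 to attain $C/m$. Fix $B\subset W$ with $|B|\ge2$, and put $P(z)=P_\gamma(z1_B)$. Let $S_i=\sum_{j\in B}X_{i+j}$, and define $S_i'$ likewise. For $z\in[0,1/2]$, consider the averages over $1\le i\le m$ of
$$(1-z)^{S_i+S_i'}\quad\text{and}\quad(1-2z)^{S_i}.$$
Their variances are at most $C/m$ by Lemma 4.1. Their expectations lie in $[1/C,1]$ by Jensen's inequality, and by (2.3) the ratio of the expectations is $e^{2P(z)-P(2z)}$.

Truncate both averages below at $1/C$ and take the logarithm of their ratio. This estimates $2P(z)-P(2z)$ with mean squared error $C/m$. Interpolation at $|B|+1$ fixed points estimates its coefficient of $z^{|B|}$, namely
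$$(-1)^{|B|}(2-2^{|B|})\sum_{A\supset B}\gamma_A.$$
Möbius inversion gives a bounded $\widetilde\gamma$ with $E\|\widetilde\gamma-\gamma\|^2\le C/m$. Lemma 4.3 with $\widetilde p=\widehat p$ bounds the regret by $C/m+Cn^{-c}$. □

### A.9. Proof of Theorem 3.4

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)^3$. Put $\sigma=(\partial_3+\partial_1\partial_2)\chi$. Then
$$\int\sigma=\int y_1\sigma=\int y_2\sigma=0,\qquad\int y_1y_2\,\sigma=\int\chi>0.$$
Let $y$ have density proportional to $\sigma_+$ under $\Pi_0$ and to $\sigma_-$ under $\Pi_1$, and set
$$\omega=(\tfrac12+\sqrt\delta\,y_1,\ \tfrac12+\sqrt\delta\,y_2,\ \delta y_3).$$
For small $\delta$, both priors are $\delta$-regular and satisfy the restrictions of the theorem. They have the same $E\xi$ and $E\xi'$, and $\Delta=c_0\delta$ for an absolute constant $c_0>0$.

As a function of $y$, the right side of (5.1) is annihilated by $\partial_1\partial_2-\partial_3$. Integration by parts shows that its integral against $\sigma$ is zero. The two laws of the data are therefore identical for every $n$. By Lemma 5.1, the worst-case regret is at least $c_0^2\delta^2/400-C\delta^{5/2}$, which is at least $c\delta^2$ for small $\delta$. □
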